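# Least Favourable Cones for the Power of the Generalized Quasi-Score Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine what the critical value of a test against a convex cone alternative reveals about its local power. The generalized quasi-score statistic for correlated data converges to the squared length of the projection of a shifted Gaussian vector onto a cone that depends on the correlation structure. Consider all cones in $\mathbb R^d$, other than subspaces, that share a critical value at a level not exceeding $1/3$. We show that (1) the power is smallest for a planar wedge when the critical value is small, and for the product of a line and a circular cone otherwise, and (2) it is largest for a circular cone. These extremal cones do not depend on the size of the signal. Furthermore, the infimum of the power over all covariance matrices is the power of a half-space with the mean on its boundary. This is the sharp form of the theorem that the restricted test dominates the unrestricted one. Lastly, the noncentral chi-squared mixture formed with the null weights is shown to be a lower bound for every cone.

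*AMS subject classifications.* Primary 62F30; Secondary 62F03, 52A40, 60E15.

*Key words and phrases.* Chi-bar-squared distribution; Circular cone; Isoperimetric inequality; Local alternatives; Order restricted hypothesis.

## 1. Introduction

Pilla (2005) introduced the *generalized quasi-score* (GQS) statistic for testing cone restrictions, such as an ordering of treatment effects, with the quadratic inference functions of Qu, Lindsay and Li (2000). Its null limit is a chi-bar-squared distribution, from which a critical value $b$ is computed. Its local power has no comparable formula, but Theorem 9 of that article gives the lower bound

$$1-\Phi(\sqrt b-\delta),\tag{1}$$

where $\delta$ is the standardized size of the alternative. The cone enters (1) only through $b$. This raises an extremal problem that does not appear to have been posed: *among all cones with the same critical value, which has the least power, and which has the most?* The bound (1) does not settle it, since it is attained only by a ray and otherwise falls below the level at $\delta=0$.

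Exact power formulas exist for planar cones (Bartholomew, 1961) and circular cones (Pincus, 1975; Conaway et al., 1990). For arbitrary cones, the closest result is that of Praestgaard (2012), who proved, after partial results of Tsai (1992), that the restricted test is always at least as powerful as the unrestricted one. The idea of applying the Gaussian and spherical isoperimetric inequalities to the power is due to Praestgaard. Wei, Wainwright and Guntuboyina (2019) found the separation radius of the test up to universal constants, and used the product of a line and a circular cone to show that the test need not be minimax. Han, Sen and Shen (2022) derived normal approximations to the power in high dimension. Kabluchko (2026) showed that circular cones are extremal in convex order for the *null* distribution when one moment is fixed. The single-crossing consequence of spherical isoperimetry used there (Lemma 2.4) also enters two of our proofs.

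### 1.1. *Formulation of the problem*

Let $\gamma$ be the regression parameter of a marginal model for $N$ independent subjects, and let $P$ be a matrix with $d\ge2$ linearly independent columns. The hypothesis $P^T\gamma=0$ is tested against $P^T\gamma\in\mathfrak C$, where $\mathfrak C\subset\mathbb R^d$ is a closed convex cone. Let $\Omega$ be the asymptotic covariance matrix of $\sqrt N P^T\hat\gamma$; it depends on the design and on the within-subject correlation. Under local alternatives $P^T\gamma=\xi/\sqrt N$ with $\xi\in\mathfrak C$, the GQS statistic satisfies (Pilla, 2005, Theorem 4 and Section 5)

$$S_N\rightsquigarrow\|\Pi_K(Z+\mu)\|^2,\qquad K=\Omega^{-1/2}\mathfrak C,\quad \mu=\Omega^{-1/2}\xi\in K.\tag{2}$$

Here $Z$ is standard Gaussian and $\Pi_K$ is the projection onto $K$. All our results are exact statements about the limit in (2). They therefore also hold for the likelihood ratio test of a Gaussian mean with known covariance.

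Throughout, a *cone* is a closed convex cone other than $\{0\}$, the level satisfies $0<\alpha<1/2$, and $\delta=\|\mu\|$. Put $T_K(x)=\|\Pi_Kx\|$. The critical value $b(K)>0$ and the power $\beta(K,\mu)$ are defined by

$$\mathbb P\{T_K(Z)^2>b(K)\}=\alpha,\qquad \beta(K,\mu)=\mathbb P\{T_K(Z+\mu)^2>b(K)\}.$$

Let $u_s=e_1\cos s+e_2\sin s$. The extremal cones belong to three families:

$$\begin{aligned}
W_\phi&=\{\lambda u_s:\lambda\ge0,\ 0\le s\le\phi\},&&0\le\phi\le\pi,\\
C_n(\theta)&=\{y\in\mathbb R^n:y_1\ge\|y\|\cos\theta\},&&0\le\theta\le\pi/2,\\
L_\theta&=\mathbb R\times C_{d-1}(\theta),&&0\le\theta\le\pi/2.
\end{aligned}$$

The wedges $W_\phi$, followed by the cones $L_\theta$, form a continuous increasing chain. It runs from the ray $W_0$, through the half-plane $W_\pi=L_0$, to the half-space $H=L_{\pi/2}=\{x_2\ge0\}$. (For $d=2$, every $L_\theta$ equals $H$.) The critical value of $H$ is the solution $\bar b_d$ of

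$$\tfrac12\mathbb P(\chi^2_{d-1}>\bar b_d)+\tfrac12\mathbb P(\chi^2_d>\bar b_d)=\alpha,$$

and that of the half-plane is $\bar b_2$.

The critical value is strictly increasing under inclusion, and every cone $K\neq\mathbb R^d$ contains a ray and lies in a half-space. Hence exactly one member of the chain has critical value $b=b(K)$; we call it $K_-(b)$. Likewise, exactly one circular cone $C_d(\theta)$ has this critical value; we call it $K_+(b)$.

### 1.2. *Main results and organization of the article*

1. Section 2 reduces comparisons of power to crossing properties of the sections of the acceptance region.

2. In Section 3, we show that $L_\theta$ is least favourable among all cones whose critical value does not exceed its own (see Theorem 1). We deduce that the half-space, which is least favourable for the size (Perlman, 1969; Kodde and Palm, 1986), also gives the exact infimum of the power over all $\Omega$ (see Theorem 2).

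3. In Section 4, we solve the extremal problem (see Theorem 3). If $\alpha\le1/3$, $K$ is not a subspace, $b=b(K)$ and $\mu\in K$, then
$$\beta(K_-(b),\delta e_1)\le\beta(K,\mu)\le\beta(K_+(b),\delta e_1).$$

4. In Section 5, we derive a lower bound that uses all the weights of the null distribution (see Theorem 4).

Section 6 contains a discussion.

## 2. Sections of the Acceptance Region

In this section, we collect the tools needed later and describe how the acceptance region changes along the direction of the mean.

### 2.1. *Projections and isoperimetric inequalities*

In any dimension, $B$ denotes the closed unit ball and $\mathbb G$ the standard Gaussian measure. The polar cone is $K^\circ=\{x:\langle x,v\rangle\le0\text{ for all }v\in K\}$. Recall that

$$T_K(x)=\max_{v\in K\cap B}\langle x,v\rangle,\qquad T_K(x)^2=\|x\|^2-\operatorname{dist}(x,K)^2 .$$

These formulas yield

$$x'-x\in K\ \Longrightarrow\ T_K(x')^2-\|x'\|^2\ge T_K(x)^2-\|x\|^2,\tag{3}$$

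$$x'-x\in K^\circ\ \Longrightarrow\ T_K(x')\le T_K(x).\tag{4}$$

We use two classical theorems (Ledoux, 2001, Section 2.1).

*Gaussian isoperimetry.* For closed $A\subset\mathbb R^n$ and $h\ge0$, we have $\Phi^{-1}\{\mathbb G(A+hB)\}\ge\Phi^{-1}\{\mathbb G(A)\}+h$.

*Spherical isoperimetry.* Let $n\ge2$. If a nonempty closed subset of the sphere $\mathbb S^{n-1}$ has at least the measure of a cap of radius $\rho$, then its closed geodesic $h$-neighbourhood has at least the measure of a cap of radius $\rho+h$.

### 2.2. *The section function*

All the results are trivial for $\delta=0$. After a rotation we may therefore assume that $\mu=\delta e_1$ with $\delta>0$ and $e_1\in K$. Write $x=(t,y)$ with $y\in\mathbb R^n$, $n=d-1$, and put

$$b=b(K),\qquad a=\sqrt b,\qquad r(t)=\sqrt{b-t^2}.$$

Define $A_t=\{y:T_K(t,y)\le a\}$ and the *section function* $f(t)=\mathbb G(A_t)$. Then

$$\int f\,d\mathbb G=1-\alpha,\qquad 1-\beta(K,\delta e_1)=e^{-\delta^2/2}\int f(t)e^{\delta t}\,d\mathbb G(t).\tag{5}$$

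Since $T_K(t,y)\ge t$, we have $f(t)=0$ for $t>a$. By (3), $f(-t)\ge f(t)$ for $t\ge0$.

For $0<s<\pi$ and $t<a$, let

$$g_s(t)=\inf_{0<s'<s}\frac{a-t\cos s'}{\sin s'}=\begin{cases}(a-t\cos s)/\sin s,&t\le a\cos s,\\ r(t),&t\ge a\cos s.\end{cases}$$

Set $g_0=\infty$, and $g_\pi=r$ on $(-a,a)$. The derivative of $g_s$ is $-\cot s$ on the first piece and $-\cot\{\arccos(t/a)\}$ on the second. Consequently,

$$g_s-g_\sigma\ \text{ is nonincreasing whenever }\ 0<s\le\sigma\le\pi.\tag{6}$$

**Lemma 1.**

(i) *For $0\le t<t'<a$, we have $B\subset A_{t'}/r(t')\subset A_t/r(t)$.*

(ii) *The function $\Phi^{-1}(f)-r$ is nonincreasing on $[0,a)$.*

(iii) *If every nonzero vector of $K$ makes an angle at most $\sigma\in(0,\pi/2]$ with $e_1$, then $\Phi^{-1}(f)-g_\sigma$ is nonincreasing on $(-\infty,a)$.*

**Proof.** For a unit vector $\omega\in\mathbb R^n$, let $s(\omega)$ be the supremum of those $s\in[0,\pi)$ for which $(\cos s,\omega\sin s)\in K$. By convexity, all smaller $s$ have the same property. The inequality $T_K(x)\le a$ says that $\langle x,v\rangle\le a$ for all unit vectors $v\in K$. Hence

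$$A_t=\{y:\langle y,\omega\rangle\le g_{s(\omega)}(t)\text{ for all }\omega\}.\tag{7}$$

This holds for $|t|<a$, and for all $t<a$ if $-e_1\notin K$.

On $[0,a)$, the ratio $g_s/r$ equals one for $t\ge a\cos s$. For smaller $t$ its derivative has the sign of $t-a\cos s$, which is negative. Thus the ratio is nonincreasing and at least one, and (i) follows from (7).

In (ii) take $\sigma=\pi$. In both (ii) and (iii), $s(\omega)\le\sigma$ for all $\omega$, and $g_\sigma$ is nonincreasing on the stated interval. For $t<t'$, put $h=g_\sigma(t)-g_\sigma(t')\ge0$. By (6) and (7), $A_{t'}+hB\subset A_t$. Gaussian isoperimetry completes the proof. ∎

We say that $f$ *crosses $f_0$ downward* on an interval $I$ if, for $t<t'$ in $I$, the inequality $f(t)<f_0(t)$ implies $f(t')\le f_0(t')$.

**Lemma 2.** *Let $f_0:\mathbb R\to[0,1]$ satisfy $\int f_0\,d\mathbb G=1-\alpha$. Suppose that either*

(a) *$f$ crosses $f_0$ downward on $I=(-\infty,a)$, or*

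(b) *$f_0$ is even and $f$ crosses $f_0$ downward on $I=[0,a)$.*

*Then $\int f e^{\delta t}\,d\mathbb G\le\int f_0e^{\delta t}\,d\mathbb G$.*

**Proof.** Let $t^*$ be the infimum of $\{t\in I:f(t)<f_0(t)\}\cup\{a\}$. Then $f\ge f_0$ on $I\cap(-\infty,t^*)$, and $f\le f_0$ almost everywhere on $(t^*,\infty)$.

In case (a), integrate the inequality $(f-f_0)(e^{\delta t}-e^{\delta t^*})\le0$.

In case (b), put $\tilde f(t)=f(|t|)$. The difference $f-\tilde f$ is nonnegative and vanishes for $t\ge0$. Let $m\ge0$ be its integral, so that $\int(\tilde f-f_0)\,d\mathbb G=-m$. Then

$$\int(f-f_0)e^{\delta t}\,d\mathbb G\le m+\int(\tilde f-f_0)\cosh(\delta t)\,d\mathbb G\le m-m\cosh(\delta t^*)\le0.\qquad∎$$

## 3. Comparison With Product Circular Cones

In this section, we first derive two properties of circular cones. We then apply them to the sections $A_t$, which in general are not neighbourhoods of cones.

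### 3.1. *Two properties of circular cones*

Let $F_\theta(r)=\mathbb P\{T_{C_n(\theta)}(Z)\le r\}$ for $r>0$. This function is continuous in $(\theta,r)$, nonincreasing in $\theta$ and strictly increasing in $r$. Moreover $F_0=\Phi$, and for $n=1$ every $F_\theta$ equals $\Phi$. Let $\Theta(y)$ be the angle between $y$ and the first coordinate axis. For $\|y\|=R>r$,

$$T_{C_n(\theta)}(y)\ge r\iff\Theta(y)\le\theta+\arccos(r/R).\tag{8}$$

**Lemma 3.** *Let $n\ge2$, and let $A\subset\mathbb R^n$ be a closed convex set containing $B$. If $\mathbb G(rA)<F_\theta(r)$, then $\mathbb G(\tilde rA)<F_\theta(\tilde r)$ for $0<\tilde r<r$.*

**Proof.** The gauge of $A$ has the form $p(y)=\max_{v\in D}\langle y,v\rangle$, where the polar set $D$ of $A$ satisfies $0\in D\subset B$. For $0\le\rho\le1$, the function $s\mapsto\arccos(\rho\cos s)$ is 1-Lipschitz. Hence $\psi=\arccos p$ is a minimum of 1-Lipschitz functions on $\mathbb S^{n-1}$, and is itself 1-Lipschitz.

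With $U$ uniform on the sphere, put

$$\Delta(s)=\mathbb P\{\psi(U)\le s\}-\mathbb P\{\Theta(U)\le\theta+s\},\qquad 0<s<\pi/2.$$

The set $\{\psi\le s+h\}$ contains the $h$-neighbourhood of $\{\psi\le s\}$. By spherical isoperimetry, $\Delta(s)>0$ implies $\Delta(s')\ge0$ for all $s'>s$. Polar coordinates and (8) give, with a constant $c_n>0$,

$$F_\theta(r)-\mathbb G(rA)=c_nr^n\int_1^\infty\Delta\{\arccos(1/w)\}\,w^{n-1}e^{-r^2w^2/2}\,dw.$$

If this integral is positive, there is a finite $w^*$ such that the integrand is nonpositive below $w^*$ and nonnegative above it. Replacing $r$ by $\tilde r$ multiplies the integrand by a positive increasing function of $w$. The integral therefore remains positive. ∎

The next lemma says that the squared statistic becomes more dispersed as the cone opens.

**Lemma 4.** *Let $0\le\theta\le\theta'\le\pi/2$ and $r,r'>0$, with $F_\theta(r)=F_{\theta'}(r')$. Then $r\le r'$ and*

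$$F_\theta\big(\sqrt{r^2-h}\big)\le F_{\theta'}\big(\sqrt{r'^2-h}\big)\qquad\text{for }0\le h<r^2 .$$

**Proof.** The inequality $r\le r'$ and the case $n=1$ are clear. Let $n\ge2$ and $0<\vartheta<\pi/2$. By (8),

$$1-F_\vartheta(x)=c\int_x^\infty R^{n-1}e^{-R^2/2}\int_0^{\vartheta+\arccos(x/R)}\sin^{n-2}s\,ds\,dR,$$

where $c>0$ depends only on $n$. Differentiate and substitute $\lambda^2=R^2-x^2$. This gives $-\partial_\vartheta F_\vartheta(x)=ce^{-x^2/2}M(x)$ and $\partial_xF_\vartheta(x)=ce^{-x^2/2}D(x)$, where

$$M(x)=\int_0^\infty\lambda\,(x\sin\vartheta+\lambda\cos\vartheta)^{n-2}e^{-\lambda^2/2}\,d\lambda,$$

$$D(x)=x^{n-1}\int_0^\vartheta\sin^{n-2}s\,ds+\int_0^\infty(x\sin\vartheta+\lambda\cos\vartheta)^{n-2}e^{-\lambda^2/2}\,d\lambda .$$

Along a curve on which $F_\vartheta(x)$ is constant, we have $d(x^2)/d\vartheta=2xM(x)/D(x)$.

Write $xM(x)=\sum M_kx^k$ and $D(x)=\sum D_kx^k$, with $0\le k\le n-1$. All $D_k$ are positive. The moments $m_j=\int_0^\infty\lambda^je^{-\lambda^2/2}d\lambda$ satisfy $m_{j+2}=(j+1)m_j$, so the binomial theorem gives

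$$M_k/D_k=k\cot\vartheta,\qquad 0\le k\le n-2.$$

For the top coefficients,

$$M_{n-1}=\sin^{n-2}\vartheta,\qquad D_{n-1}\le\int_0^\vartheta\frac{\sin^{n-2}s\,\cos s}{\cos\vartheta}\,ds=\frac{\sin^{n-1}\vartheta}{(n-1)\cos\vartheta}.$$

Hence $M_{n-1}/D_{n-1}\ge(n-1)\cot\vartheta$, and $M_k/D_k$ increases in $k$. The ratio $xM(x)/D(x)$ is the average of $M_k/D_k$ with weights proportional to $D_kx^k$. It therefore increases in $x$.

Now follow, for $\theta\le\vartheta\le\theta'$, the two level curves that start at $x^2=r^2$ and $x^2=r^2-h$. Both stay in $x>0$, and the gap between their values of $x^2$ cannot decrease. The first ends at $x^2=r'^2$, so the second ends at or below $r'^2-h$. This is the claim. ∎

### 3.2. *The comparison theorem*

**Proposition 1.** *Let $b'\ge b$ and $0\le\theta\le\pi/2$. Then $f$ crosses $f_0(t)=F_\theta\big(\sqrt{b'-t^2}\big)$ downward on $[0,a)$.*

**Proof.** Let $0\le t<t'<a$ and suppose that $f(t)<f_0(t)$. Put $r=r(t)$, $r'=\sqrt{b'-t^2}\ge r$ and $h=t'^2-t^2<r^2$.

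First suppose that $f_0(t)\ge\Phi(r)$, which is always the case when $n=1$. Then $\rho=\Phi^{-1}\{f_0(t)\}\ge r$, and Lemma 1(ii) gives

$$\Phi^{-1}\{f(t')\}\le\rho-r+\sqrt{r^2-h}\le\sqrt{\rho^2-h}.$$

Since $F_0(\rho)=F_\theta(r')$, Lemma 4 yields $f(t')\le F_0\big(\sqrt{\rho^2-h}\big)\le f_0(t')$.

Next suppose that $f_0(t)<\Phi(r)$. Then $F_\theta(r)\le f_0(t)<F_0(r)$, so $F_\vartheta(r)=f_0(t)=F_\theta(r')$ for some $\vartheta\in(0,\theta]$. Put $A=A_t/r$, so that $\mathbb G(rA)<F_\vartheta(r)$. Lemmas 1(i), 3 and 4, applied in this order, give

$$f(t')\le\mathbb G\big(\sqrt{r^2-h}\,A\big)\le F_\vartheta\big(\sqrt{r^2-h}\big)\le f_0(t').\qquad∎$$

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a cone with $b(K)\le b(L_\theta)$. Then $\beta(K,\mu)\ge\beta(L_\theta,\delta e_1)$ for every $\mu\in K$.*

**Proof.** Put $b'=b(L_\theta)$. The section function of $L_\theta$ is $F_\theta\big(\sqrt{b'-t^2}\big)$ for $t^2<b'$ and zero for $t^2>b'$. It is even, so the claim follows from Proposition 1, Lemma 2(b) and (5). ∎

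**Remark 1.** Suppose in addition that $\langle\mu,v\rangle\ge0$ for all $v\in K$, as happens for a simple ordering of independently estimated effects. Then Theorem 1 holds with $L_\theta$ replaced, in both hypothesis and conclusion, by $L_\theta^+=[0,\infty)\times C_{d-1}(\theta)$. Indeed, $-e_1\in K^\circ$, so $f$ is nonincreasing by (4), while the section function of $L_\theta^+$ is constant on $(-\infty,0]$. The crossing in Proposition 1 thus extends to $(-\infty,a)$, and Lemma 2(a) applies.

### 3.3. *Power under an unknown correlation structure*

When a study is planned, $\Omega$ is not available, and neither is $b(K)$. The next theorem gives the power that can nevertheless be guaranteed at a given noncentrality.

**Theorem 2.** *For every cone $K\ne\mathbb R^d$ and every $\mu\in K$,*

$$\beta(K,\mu)\ge\tfrac12\mathbb P\{\chi^2_{d-1}(\delta^2)>\bar b_d\}+\tfrac12\mathbb P\{\chi^2_d(\delta^2)>\bar b_d\}.\tag{9}$$

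*Moreover, fix any cone $\mathfrak C\ne\mathbb R^d$, any interior point $\xi$ of $\mathfrak C$ and any $\delta>0$. The right-hand side of (9) is the infimum of $\beta(\Omega^{-1/2}\mathfrak C,\Omega^{-1/2}\xi)$ over all positive definite $\Omega$ with $\xi^T\Omega^{-1}\xi=\delta^2$.*

**Proof.** The right-hand side of (9) equals $\beta(H,\delta e_1)$, and $b(K)\le\bar b_d$. Hence (9) is Theorem 1 with $\theta=\pi/2$.

For the second claim, choose linear coordinates in which $\xi=e_2$ and $\mathfrak C\subset H$. Let $x'$ collect the coordinates other than $x_2$. For some $\epsilon>0$, the cone $\mathfrak C$ contains $\{\|x'\|\le\epsilon x_2\}$. Define

$$\Lambda_j(x',x_2)=\frac{\delta}{\sqrt{1+j^2}}\,\big(j^2x'+jx_2e_1,\ x_2\big),\qquad \Omega_j=(\Lambda_j^T\Lambda_j)^{-1}.$$

Then $\Lambda_j$ differs from $\Omega_j^{-1/2}$ by an orthogonal transformation, $\|\Lambda_j\xi\|=\delta$, and $\Lambda_j\xi\to\delta e_1$. For large $j$,

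$$\{\|x'\|\le(\epsilon j^2-j)x_2\}\subset\Lambda_j\mathfrak C\subset H.$$

Therefore $T_{\Lambda_j\mathfrak C}\to T_H$ uniformly on bounded sets. The critical values converge to $\bar b_d$, and the powers converge to $\beta(H,\delta e_1)$. ∎

The theorem of Praestgaard (2012), applied to $H$, shows that the bound (9) is at least the power of the unrestricted test. Theorem 2 thus identifies the largest improvement of that theorem that is valid for all $\Omega$.

## 4. Extreme Values of the Power at a Given Critical Value

In this section, we prove the main result. Theorem 1 covers critical values $b\ge\bar b_2$. For smaller $b$, the least favourable cone no longer contains a line, and a different argument is needed.

### 4.1. *Statement and explicit form of the lower bound*

**Theorem 3.** *Let $\alpha\le1/3$. Let $K\subset\mathbb R^d$ be a cone that is not a linear subspace, and put $b=b(K)$. Then, for every $\mu\in K$,*

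$$\beta(K_-(b),\delta e_1)\le\beta(K,\mu)\le\beta(K_+(b),\delta e_1).$$

Both $K_-(b)$ and $K_+(b)$ have critical value $b$ and contain $e_1$. The two bounds are therefore attained, simultaneously for all $\delta$.

For $b\ge\bar b_2$, the lower bound is $1-\int_{-a}^aF_\theta\{r(t)\}\,\Phi'(t-\delta)\,dt$, where $\theta$ is chosen so that this expression equals $\alpha$ at $\delta=0$.

To evaluate it for $b<\bar b_2$, put $u_s^\perp=u_{s+\pi/2}$. The map $(s,\lambda)\mapsto au_s+\lambda u_s^\perp$, with $\lambda>0$, parametrizes the exterior of the disc of radius $a$ and has Jacobian $\lambda$. A point with polar coordinates $(R,\Theta)$ corresponds to $s=\Theta-\arccos(a/R)$. For $\sigma\le\phi$, it follows that

$$E_0=\{T_{W_\sigma}\le a<T_{W_\phi}\}$$

is, up to a null set, the region $\sigma<s<\phi$. Hence

$$\mathbb G(E_0)=\frac{e^{-b/2}}{2\pi}(\phi-\sigma),\qquad\int_{E_0}e^{\delta x_1}\,d\mathbb G=\frac{e^{-b/2}}{2\pi}\int_\sigma^\phi\ell(s)\,ds,\tag{10}$$

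where

$$\ell(s)=\int_0^\infty e^{\delta(a\cos s-\lambda\sin s)}\,\lambda e^{-\lambda^2/2}\,d\lambda .$$

Taking $\sigma=0$ shows that $K_-(b)=W_\phi$ with $\phi=2\pi e^{b/2}\{\alpha-1+\Phi(\sqrt b)\}$, and that

$$\beta(W_\phi,\delta e_1)=1-\Phi(\sqrt b-\delta)+\frac{e^{-(b+\delta^2)/2}}{2\pi}\int_0^\phi\ell(s)\,ds.\tag{11}$$

The last term is exactly what the bound (1) omits.

### 4.2. *Proof of the lower bound*

By Theorem 1, we may assume that $b<\bar b_2$, so that $K_-(b)=W_\phi$ with $\phi<\pi$. Then $-e_1\notin K$. Otherwise $K$, which is not a line, would contain a half-plane, and we would have $b\ge\bar b_2$.

Let $\sigma<\pi$ be the largest angle between $e_1$ and a nonzero vector of $K$. After a rotation that fixes $e_1$, we have $W_\sigma\subset K$. Thus $b(W_\sigma)\le b(W_\phi)$, and so $\sigma\le\phi$. If $\sigma=0$, then $K=W_0$ and there is nothing to prove.

**Case 1: $0<\sigma\le\pi/2$.** By (7), the section function of $W_\phi$ is $\Phi(g_\phi)$ on $(-\infty,a)$. By Lemma 1(iii) and (6),

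$$\Phi^{-1}(f)-g_\phi=\{\Phi^{-1}(f)-g_\sigma\}+(g_\sigma-g_\phi)$$

is nonincreasing. Lemma 2(a) gives the claim.

**Case 2: $\sigma>\pi/2$.** Here $K$ contains the quadrant $W_{\pi/2}$, for which

$$\mathbb P\{T_{W_{\pi/2}}(Z)^2>2/\pi\}=1-\Phi\big(\sqrt{2/\pi}\big)+\tfrac14e^{-1/\pi}=0.394\ldots>\alpha.$$

Therefore

$$a\ge\sqrt{2/\pi}=\mathbb E|Z_1|.\tag{12}$$

This is the only use of the assumption $\alpha\le1/3$.

Let $E=\{T_{W_\sigma}\le a<T_K\}$. The rejection regions of $K$ and $W_\phi$ are obtained from $\{T_{W_\sigma}>a\}$ by adding $E$ and $E_0$, respectively. In particular, $\mathbb G(E)=\mathbb G(E_0)$. Put

$$c=\max\{\ell(\sigma),e^{-\delta a}\}\le1.$$

It suffices to show that

$$\int_{E_0}(e^{\delta x_1}-c)\,d\mathbb G\le0\le\int_E(e^{\delta x_1}-c)\,d\mathbb G.\tag{13}$$

For $\sigma\le s\le\pi$, we have $u_s=pu_\sigma+qu_\pi$ with $p,q\ge0$ and $p+q\ge1$. The exponent in $\ell(s)$ is linear in $u_s$, and it is nonpositive at $s=\sigma$ and at $s=\pi$. It is therefore at most the convex combination of these two exponents with weights $p/(p+q)$ and $q/(p+q)$. By convexity of the exponential, $\ell(s)\le\max\{\ell(\sigma),\ell(\pi)\}=c$. Together with (10), this proves the first inequality in (13).

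The second inequality rests on two facts.

(F1) *The function $T_K$ is nonincreasing in the direction $u_\sigma^\perp$.* For $v\in K$, the first coordinate of $(u_\sigma+\epsilon v)/\|u_\sigma+\epsilon v\|$ is minimal over $\epsilon\ge0$ at $\epsilon=0$. Its derivative there is $-\sin\sigma\,\langle u_\sigma^\perp,v\rangle$. Hence $u_\sigma^\perp\in K^\circ$, and (4) applies.

(F2) *If $\tau\ge0$, $z\perp e_1,e_2$, $\pi/2<s\le\sigma$ and $\pi-s\le s'\le s$, then $T_K(\tau u_{s'}+z)\ge T_K(\tau u_s+z)$.* Indeed,

$$u_{s'}=\frac{\sin s'}{\sin s}\,u_s+\frac{\sin(s-s')}{\sin s}\,e_1,\qquad \sin s'\ge\sin s .$$

Hence $u_{s'}-u_s\in K$. The two points have equal norms, so (3) applies.

Fix $z=(0,0,x_3,\dots,x_d)$ and consider the section of $E$ by the plane through $z$ parallel to $e_1$ and $e_2$. Points with $x_1\ge0$ contribute nonnegatively to the second integral in (13), so any of them may be discarded. We discard the quadrant $\{x_1\ge0,\,x_2\le0\}$ and sweep the rest of the plane by two families of curves. All averages below are taken with respect to the conditional Gaussian measure on a curve. Put

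$$\ell_0=\mathbb E\,e^{-\delta|Z_1|\sin\sigma}.$$

The density $\lambda e^{-\lambda^2/2}$ is stochastically larger than that of $|Z_1|$. This fact, Jensen's inequality and (12) give

$$\ell_0\ge e^{\delta a\cos\sigma}\ell_0\ge\ell(\sigma),\qquad\ell_0\ge e^{-\delta a}.\tag{14}$$

*The polar sector.* The sector on which $T_{W_\sigma}=0$ is swept by the rays $\{-we_2+\lambda u_\sigma^\perp:\lambda\ge0\}$, $w\ge0$. On each ray, $x_1=-\lambda\sin\sigma$, and the density is proportional to $\exp(-\lambda^2/2-\lambda w|\cos\sigma|)$. By (F1), $E$ meets the ray in an initial segment, on which $\lambda$ is stochastically smaller than $|Z_1|$. The average of $e^{\delta x_1}$ over this segment is thus at least $\ell_0$, and $\ell_0\ge c$ by (14).

*The remaining region.* It is swept by curves indexed by $\tau>0$, on which $T_{W_\sigma}=\tau$. Each curve consists of the arc $\{\tau u_s:0\le s\le\sigma\}$ and the ray $\{\tau u_\sigma+\lambda u_\sigma^\perp:\lambda\ge0\}$. Up to a common factor, the measure is $\tau\,ds$ on the arc and $e^{-\lambda^2/2}d\lambda$ on the ray. Only the curves with $\tau\le a$ meet $E$.

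By (F2), the part of $E$ on the arc consists of a possibly empty subarc $J$ symmetric about $s=\pi/2$, together with points at which $x_1\ge0$. We discard the latter. On $J$ the average of $x_1$ is zero, so the average of $e^{\delta x_1}$ is at least $1\ge c$. This settles the curves on which $E$ misses the ray.

Otherwise, (F1) shows that $E$ meets the ray in a segment $0\le\lambda<\Lambda\le\infty$, and (F2) then gives $J=[\pi-\sigma,\sigma]$. On the segment, $x_1=\tau\cos\sigma-\lambda\sin\sigma$. The average of $e^{\delta x_1}$ there is at least $e^{\delta a\cos\sigma}\ell_0\ge\ell(\sigma)$. Hence the average over the union of $J$ and the segment is also at least $\ell(\sigma)$.

It remains to show that this average is at least $e^{-\delta a}$. Put $\eta=\sigma-\pi/2$. The integral of $x_1+a$ over the union equals

$$2\eta\tau a+\int_0^\Lambda(a-\tau\sin\eta-\lambda\cos\eta)e^{-\lambda^2/2}d\lambda\ \ge\ \eta\tau\big(2a-\sqrt{\pi/2}\big)+\int_0^\Lambda(a-\lambda)e^{-\lambda^2/2}d\lambda .$$

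Both terms on the right are nonnegative by (12). The average of $x_1$ is therefore at least $-a$, and Jensen's inequality gives the required bound.

Every curve thus contributes nonnegatively. Integrating over the curves and over $z$ proves (13). ∎

### 4.3. *Proof of the upper bound*

Let $K_+(b)=C_d(\theta)$ and $\kappa(R)=\arccos(a/R)$ for $R>a$. Up to a null set, the rejection region of $K$ consists of the points $Ru$ with $R>a$ and $u$ in the closed $\kappa(R)$-neighbourhood of $K\cap\mathbb S^{d-1}$. Let $\rho(R)$ be the radius of a cap with the same measure as this neighbourhood. Within $\{R=\|x\|>a\}$, define

$$\mathcal R=\{x:\Theta(x)\le\rho(R)\},\qquad\mathcal R_+=\{x:\Theta(x)\le\theta+\kappa(R)\}.$$

Both sets have Gaussian measure $\alpha$, and $\mathcal R_+$ is the rejection region of $K_+(b)$ by (8). On each sphere, a cap centred on the $e_1$-axis maximizes the integral of $e^{\delta x_1}$ among sets of its measure. Hence $\beta(K,\delta e_1)\le\mathbb P(Z+\delta e_1\in\mathcal R)$.

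By spherical isoperimetry, there is an $R^*\in[a,\infty]$ such that $\rho\le\theta+\kappa$ below $R^*$ and $\rho\ge\theta+\kappa$ above it. If $R^*=\infty$, then $\mathcal R\subset\mathcal R_+$ and we are done. Otherwise, note that

$$h(R)=R\cos\{\theta+\kappa(R)\}=a\cos\theta-\sqrt{R^2-b}\,\sin\theta$$

is nonincreasing. Therefore $x_1\ge h(R^*)$ on $\mathcal R_+\setminus\mathcal R$, and $x_1\le h(R^*)$ on $\mathcal R\setminus\mathcal R_+$. These two sets have equal Gaussian measure, so

$$\int_{\mathcal R}e^{\delta x_1}d\mathbb G\le\int_{\mathcal R_+}e^{\delta x_1}d\mathbb G.$$

This completes the proof of Theorem 3. ∎

**Remark 2.** Lines must be excluded from Theorem 3. A line has critical value below $\bar b_2$ and power $\alpha+O(\delta^2)$. In contrast, the derivative of (11) at $\delta=0$ is

$$(2\pi)^{-1}e^{-b/2}\big\{a\sin\phi+\sqrt{\pi/2}\,(1+\cos\phi)\big\}>0.$$

**Remark 3.** Like (1), the bound (11) does not involve $d$. For $b\ge\bar b_2$, the best bound that does not involve $d$ is

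$$\beta(K,\mu)\ge\mathbb P\{(Z_1+\delta)^2+(Z_2+x)_+^2>b\},$$

where $x\ge0$ makes the right-hand side equal to $\alpha$ at $\delta=0$. To prove it, apply Lemmas 1(ii) and 2(b) with $f_0=\Phi(r-x)$ on $(-a,a)$ and $f_0=0$ elsewhere. The bound is approached by $K_-(b)$ as $d\to\infty$, because $T_{C_n(\theta_n)}(Z)\rightsquigarrow(Z_1+x)_+$ whenever $\sqrt n\,\theta_n\to x$.

**Example 1** (Comparison of the lower bounds). For three ordered treatment groups in a balanced design and $\alpha=0.05$, the critical value is $b=3.820$ and $\phi=\pi/3$. The first row of Table 1 is the bound reported by Pilla (2005). The second row is the power on an edge of this particular cone. By Theorem 3, it is a lower bound for every cone, in every dimension, that has this critical value. The last two rows compare the guarantees available for $d=2$ when $\Omega$ is unknown.

The gain over (1) can be much larger in higher dimension. For $d=10$, $b=\bar b_{10}=17.67$ and $\delta=3$, the bound (1) is $0.11$, whereas the minimum power is $0.50$.

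*Table 1. Lower bounds for the local power at level 0.05.*

| Bound | $\delta=0$ | $\delta=1$ | $\delta=2$ | $\delta=3$ |
|---|---|---|---|---|
| (1), $b=3.820$ | 0.025 | 0.170 | 0.518 | 0.852 |
| Theorem 3, $b=3.820$ | 0.050 | 0.221 | 0.569 | 0.874 |
| Unrestricted test, $d=2$ | 0.050 | 0.133 | 0.415 | 0.771 |
| Theorem 2, $d=2$ | 0.050 | 0.142 | 0.443 | 0.796 |

## 5. Power in Terms of the Null Weights

The null limit of $S_N$ is a mixture $\sum_{k=0}^dw_k\chi^2_k$ (Shapiro, 1985; Takemura and Kuriki, 1997). Pilla (2005) observed that the limit under local alternatives is not simply a mixture of noncentral chi-squared distributions. In this section, we show that the natural such mixture always errs on the safe side.

Let $Y$ be a sum of a Poisson$(\delta^2/2)$ number of independent $\chi^2_2$ variables, independent of $Z$. Then $\mathbb P(Y=0)=e^{-\delta^2/2}$ and $\chi^2_k+Y\sim\chi^2_k(\delta^2)$. For $k=0$, this serves as the definition of $\chi_0^2(\delta^2)$.

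**Theorem 4.** *For every cone $K$, every $\mu\in K$ and every $c>0$,*

$$\mathbb P\{T_K(Z+\mu)^2>c\}\ge\sum_{k=0}^dw_k\,\mathbb P\{\chi^2_k(\delta^2)>c\}.$$

*Equality holds if $-\mu\in K$.*

**Proof.** The right-hand side equals $\mathbb P\{T_K(Z)^2+Y>c\}$. Condition on $(Z_2,\dots,Z_d)=y$ and put $q(t)=T_K(t,y)^2$. It suffices to prove

$$\mathbb P\{q(Z_1+\delta)\le c\}\le\mathbb P\{q(Z_1)+Y\le c\}.\tag{15}$$

The set $I=\{q\le c\}$ is closed and bounded above. We may assume that it is nonempty; let $t_1$ be its largest point. By (3), $q(t)-t^2$ is nondecreasing, so

$$q(t)\le c-t_1^2+t^2\qquad\text{for }t\le t_1.\tag{16}$$

Let $I_1=[-t_1,t_1]$ if $t_1>0$, and let $I_1$ be empty otherwise. Then $I_2=I\setminus I_1$ lies in $(-\infty,0]$, where $\Phi'(t-\delta)\le e^{-\delta^2/2}\Phi'(t)$. Consequently,

$$\mathbb P(Z_1+\delta\in I_2)\le\mathbb P(Z_1\in I_2,\,Y=0)\le\mathbb P\{Z_1\in I_2,\ q(Z_1)+Y\le c\}.$$

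If $t_1>0$, then (16) gives

$$\mathbb P(Z_1+\delta\in I_1)=\mathbb P(Z_1^2+Y\le t_1^2)\le\mathbb P\{Z_1\in I_1,\ q(Z_1)+Y\le c\}.$$

Adding these inequalities proves (15). If $-e_1\in K$, then $q(t)-t^2$ is constant, and (15) is an equality. ∎

## 6. Discussion

In this article, the calibration of a cone test under the null hypothesis has been turned into guarantees on its local power. Given the dimension and the critical value, Theorem 3 provides the minimum and the maximum of the power. Given the dimension alone, Theorem 2 provides the infimum over all covariance matrices, and hence a sample size calculation that needs only the noncentrality. Given the weights, for instance from the volume-of-tube formula, Theorem 4 provides a bound that is exact whenever the cone contains the line through the mean.

The restriction $\alpha\le1/3$ is used only for cones with $b<\bar b_2$ that contain a vector at an obtuse angle to the mean. We do not know whether it is necessary there; everything else holds for all $\alpha<1/2$. We have not characterized all the cases of equality. The infimum in Theorem 2 is taken over all $\Omega$, and restricted families of covariance matrices may allow a better bound. For a simple ordering of independently estimated effects, the orthant with the mean on an edge is a natural candidate for the least favourable limit, but we have not proved this.
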